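# Mini-batch SGD for Gaussian Processes: Sharp Statistical Error and Optimal Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

The hyperparameters of a Gaussian process are often fitted by stochastic gradient descent (SGD) on the likelihoods of small batches. Because the observations are correlated, this does not maximize the full likelihood, and some error remains however long SGD is run. Existing guarantees bound this error for uniformly drawn batches. They leave open its true order, the recovery of the signal variance for Matérn kernels, and the behavior of nearest-neighbor batches.

We determine the order of the error and the best way to draw batches. Consider $n$ noisy observations of a Matérn process of smoothness $\nu$ on $[0,1]^d$, batches of size $m$, and let $\beta=d/(2\nu+d)$. With a known lengthscale, the limiting mean squared error is of order $m^{-\beta}$ for uniform batches and $\min\{1,n^{2-2\beta}/m^2\}+n^{-\beta}$ for nearest-neighbor batches. The smallest order over all batching rules that ignore the responses is $m^{-2\beta/(2-\beta)}+n^{-\beta}$. It is attained by subsampling a neighborhood of intermediate size. For $d\le3$, the upper bounds persist when the lengthscale is unknown and updated by an arbitrary rule.

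## 1 Introduction

Evaluating the likelihood of a Gaussian process (GP) at $n$ points takes $O(n^3)$ operations. A simple remedy is to draw $m\ll n$ points at each iteration and take a gradient step on their marginal likelihood. For independent data, this step is unbiased for the full gradient. For a GP it is biased, since correlations between the batch and the remaining points are dropped.

Chen, Zheng, Al Kontar and Raskutti [1] established recovery guarantees for this method. After $t$ steps with uniform batches, they bound the squared error of the noise variance by $O(1/t+m^{-1/2+\varepsilon})$. For kernels with exponentially decaying eigenvalues, they bound that of the signal variance by $O(1/t+(\log m)^{-1/2+\varepsilon})$. These bounds do not improve with $n$, and they do not cover the signal variance of a Matérn kernel. *How large is the error that remains after optimization has finished?*

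The same work proposes batches consisting of a random point and its nearest neighbors. This choice is supported by experiments and a curvature calculation, but to our knowledge it has no convergence theorem. *Are local batches better than uniform ones, and which batching rule is best?*

**Contributions.** We answer both questions for Matérn kernels of any smoothness in any dimension. For a known lengthscale and evenly spread inputs, we prove the following orders, each with matching upper and lower bounds.

| Batching rule | Limiting mean squared error |
|---|---|
| Uniform | $m^{-\beta}$ |
| Nearest neighbors | $\min\{1,\,n^{2-2\beta}/m^2\}+n^{-\beta}$ |
| Best response-independent rule | $m^{-2\beta/(2-\beta)}+n^{-\beta}$ |

Thus nearest-neighbor batches are inconsistent when $m\lesssim n^{1-\beta}$, and both standard rules are suboptimal when $1\ll m\ll n^{1-\beta/2}$. An optimal rule draws $m$ points from the roughly $\max\{m,\,nm^{-\beta/(2-\beta)}\}$ nearest neighbors of a random point. It attains the full-data minimax rate $n^{-\beta}$ once $m\gtrsim n^{1-\beta/2}$, and no rule does so with batches of smaller order (Theorems 3 and 4).

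These results follow from two bounds that apply to general kernels and batching rules (Theorems 1 and 2). For uniform batches and exponential eigendecay, they improve the squared error of the signal variance to the sharp order $1/\log m$, and that of the noise variance to $O(1/n+\log m/m^2)$. They also give the sharp order for the signal variance under every summable polynomial eigendecay (Corollary 1).

Our lower bounds assume a known lengthscale. Our upper bounds allow an unknown Matérn lengthscale when $d\le3$. We do not treat an unknown lengthscale for the squared exponential kernel.

### 1.1 Related work

**Mini-batch training of GPs.** The closest work is [1], from which we take the algorithm and the split of the gradient into a conditional mean and a fluctuation. That analysis controls the fluctuation one batch at a time and gives high-probability bounds, assuming bounded iterates and bounded stochastic gradients. We clip the iterates and bound mean squared errors. Our improvement comes from tracking how the fluctuations of different batches cancel. Shoham and Avron [2] remove the gradient bias for finite-dimensional kernels by changing the algorithm. Chang and Sung [3] analyze mini-batch training of deep GPs in terms of the gradient bias.

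**Composite likelihood.** The average of the batch log-likelihoods is a composite log-likelihood [4]. On a fixed domain, composite likelihood estimators can be inconsistent or slow, as shown for one-dimensional noiseless processes in [5, 6]. For approximations by conditional likelihoods, Stein, Chi and Welty [7] found that including distant points can be better than using nearest neighbors alone. We know of no earlier result that optimizes the rate over all batching rules.

**Fixed-domain asymptotics.** For $d\le3$, the marginal variance and lengthscale of a Matérn process cannot be estimated consistently, although one combination of them can [8]. With noise, the full likelihood estimates this combination at the squared rate $n^{-\beta}$. This was shown for the Ornstein–Uhlenbeck process in [9], and for Matérn processes under spectral assumptions in [10].

## 2 Problem Formulation

**Data model.** At fixed inputs $x_1,\dots,x_n$ we observe
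$$y_i=f(x_i)+\xi_i,\qquad f\sim \mathrm{GP}(0,\theta_1^*k),\qquad \xi_i\sim\mathcal N(0,\theta_2^*),$$
where $f,\xi_1,\dots,\xi_n$ are independent. We call $\theta_1^*$ the signal variance and $\theta_2^*$ the noise variance. The pair $\theta^*$ lies in the interior of $\Theta=[\theta_{\min},\theta_{\max}]^2$, where $\theta_{\min}>0$.

**Kernel family.** The kernel is $k=k_{\rho^*}$, where $k_\rho$ depends smoothly on a parameter $\rho$ in a compact box $\mathcal R$. In the order of positive semidefinite kernels, we assume that
$$c\,k\preceq k_\rho\preceq C\,k,\qquad \pm\,\partial^{\mathbf j}_\rho k_\rho\preceq C_{\mathbf j}\,k \tag{1}$$
for all $\rho\in\mathcal R$ and all multi-indices $\mathbf j$. We say that *the kernel is known* if $\mathcal R=\{\rho^*\}$. In that case $\rho$ is dropped and (1) is not needed.

**Matérn kernels.** Our main example has inputs in $[0,1]^d$, a known smoothness $\nu>0$, and
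$$k_\rho(x,x')=(2\pi)^{-d}\int e^{i\omega\cdot(x-x')}(\rho^2+|\omega|^2)^{-\gamma}\,d\omega,\qquad \gamma=\nu+\frac d2,\qquad \beta=\frac d{2\nu+d}.$$
Here $\mathcal R\subset(0,\infty)$ and $1/\rho$ is the lengthscale. Comparing spectral densities gives (1). In this normalization, $\theta_1$ is proportional to the marginal variance times $\rho^{2\nu}$, which is the estimable combination in [8].

We call the inputs *regular* if they are distinct and their empirical measure $P_n$ satisfies, for a constant $b\ge1$ and $r_n=(\log^2n/n)^{1/d}$,
$$\begin{aligned}P_n(B(z,r))&\le b\,r^d &&\text{for } z\in\mathbb R^d,\ r\ge r_n,\\ P_n(B(z,r))&\ge r^d/b &&\text{for } z\in[0,1]^d,\ r_n\le r\le1.\end{aligned}\tag{2}$$
Here $B(z,r)$ is a closed Euclidean ball. Independent draws from a density bounded above and away from zero are regular with probability tending to one. This follows from Chernoff's bound and a union bound over a grid of side about $r_n/(2\sqrt d)$.

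**Additional notation.** Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$, and let $k_x=k(\cdot,x)$. For a Matérn kernel, $\mathcal H$ is the Sobolev space $H^\gamma(\mathbb R^d)$ with an equivalent norm. For $S\subset[n]$, define $\Phi_Sg=(g(x_i))_{i\in S}$, $K_S=\Phi_S\Phi_S^*$ and $\Sigma_S=\Phi_S^*\Phi_S$. Thus $K_S$ is the Gram matrix of $k$, and we write $K_{S,\rho}$ for that of $k_\rho$. When $S=[n]$ we write $\Phi$ and $K$. The covariance of $y$ is $\Gamma_*=\theta_1^*K+\theta_2^*I$.

The operator, Hilbert–Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. Unless stated otherwise, $\mathbb E$ averages over $y$ and the algorithm, with the inputs fixed. Positive constants $c,C,m_0,\alpha_0$ may depend on $\Theta$, $\theta^*$, the kernel family and $b$. They do not depend on $n$, $m$, $t$ or the batching rule.

## 3 Mini-batch SGD and Batching Rules

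A *batching rule* is a distribution on subsets $S\subset[n]$ of size $m$. It may depend on the inputs in any way, but not on $y$. We write $\mathbb E_S$ for the average over it, and $\pi_{\max}=\max_i\mathbb P(i\in S)$. With $\vartheta=(\theta,\rho)$ and $\Gamma_S=\theta_1K_{S,\rho}+\theta_2I$, let
$$\ell_S(\vartheta)=\tfrac12\log\det\Gamma_S+\tfrac12y_S^\top\Gamma_S^{-1}y_S,\qquad L(\vartheta)=\mathbb E_S\,\ell_S(\vartheta).$$

**The algorithm.** Start from any $\theta^{(1)}\in\Theta$. At step $t$, draw a fresh batch $S_t$ and set
$$\theta^{(t+1)}=\Pi_\Theta\Big[\theta^{(t)}-\frac\alpha t\,\mathrm{diag}\Big(\frac1s,\frac1m\Big)\nabla_\theta\ell_{S_t}(\theta^{(t)},\rho^{(t)})\Big].\tag{3}$$
Here $\Pi_\Theta$ clips each coordinate, and $s>0$ is a scaling factor as in [1]. The value $\rho^{(t)}\in\mathcal R$ may be any function of $y,S_1,\dots,S_{t-1}$. For example, it may be a fixed guess or the output of clipped gradient steps. We write $\Delta^{(t)}=\theta^{(t)}-\theta^*$.

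**Pool sampling.** Fix $M$ with $m\le M\le n$. Choose an anchor uniformly among the inputs. Its *pool* consists of its $M$ nearest inputs, itself included, with ties broken arbitrarily. Draw $m$ members of the pool uniformly without replacement. The choice $M=n$ gives uniform batches, and $M=m$ gives nearest-neighbor batches.

## 4 Structure of the Mini-batch Objective

This section reduces the gradient of $L$ to a few quantities attached to the batching rule. The proofs are in Appendix A. Define
$$T_S=\Phi_S^*(I+K_S)^{-1}\Phi_S=\Sigma_S(I+\Sigma_S)^{-1},\qquad T=\mathbb E_S\,T_S,$$
$$D_S=\operatorname{tr}T_S,\qquad D_S'=\operatorname{tr}T_S^2,\qquad D=\operatorname{tr}T,\qquad V=\|T\|_F^2 .$$
The operator $T_S$ is a soft projection onto the directions of $f$ that are visible above the noise in batch $S$. Both $D_S$ and $D_S'$ count these directions. The number $V$ measures their overlap for two independent batches. Since $0\preceq T\preceq I$, we have $V\le D$.

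The operator $T$ enters as follows. Let $R_S$ be the matrix that selects the coordinates in $S$. For symmetric matrices $A_S$, put $\bar A=\mathbb E_S[R_S^\top A_SR_S]$. Then
$$\mathbb E_S[y_S^\top A_Sy_S]=y^\top\bar Ay,\qquad \Phi^*\bar A\Phi=\mathbb E_S[\Phi_S^*A_S\Phi_S].\tag{4}$$
Su, Xu and Yang [11, Lemma 1] use this passage between block weights on the sample and an operator on $\mathcal H$ for disjoint blocks. For a partition, $I-T$ is an instance of their FedProx iteration operator.

**Lemma 1.** *Fix a nonzero multi-index $\mathbf j$ in the variables $\vartheta$. Let $e_S=D_S$ if $\partial^{\mathbf j}$ contains a derivative in $\theta_1$, and $e_S=m$ otherwise. Then*
$$\mathbb E\sup_\vartheta|\partial^{\mathbf j}\ell_S|^2\le C_{\mathbf j}\,e_S^2,\qquad \mathbb E\sup_\vartheta|\partial^{\mathbf j}L-\mathbb E\,\partial^{\mathbf j}L|^2\le C_{\mathbf j}\,(V+\pi_{\max}\mathbb E_Se_S).$$

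We measure the effect of a wrong value of $\rho$ by
$$\eta=\sup_{\rho\in\mathcal R}\mathbb E_S\big\|(I+K_S)^{-1/2}(K_{S,\rho}-K_S)(I+K_S)^{-1/2}\big\|_1 .$$
It vanishes when the kernel is known.

**Proposition 1.** *We have $\nabla_\theta L(\vartheta)=H(\vartheta)(\theta-\theta^*)+\zeta(\vartheta)$, where $H(\vartheta)$ is a nonrandom positive semidefinite matrix with*
$$H_{11}\asymp\mathbb E_SD_S',\qquad 0\le H_{12}\le CD,\qquad H_{22}\ge c\,(m-2D),\tag{5}$$
*and*
$$\mathbb E\sup_\vartheta\zeta_1^2\le C(V+\eta^2+\pi_{\max}D),\qquad \mathbb E\sup_\vartheta\zeta_2^2\le C(V+\eta^2+\pi_{\max}m).\tag{6}$$
*If the kernel is known, then $\mathbb E\zeta(\theta)=0$ for every $\theta$.*

## 5 Convergence Results

### 5.1 General kernels and batching rules

The scaling factor $s$ should be comparable to the number of directions seen by a batch. We require, for some $\Lambda\ge1$,
$$\mathbb E_SD_S^2\le\Lambda^2s^2,\qquad \mathbb E_SD_S'\ge s/\Lambda.\tag{7}$$
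We verify this condition in each application below.

**Theorem 1 (Upper bound).** *Assume (7). There are $c_0,\alpha_0>0$, depending on $\Lambda$, such that if $s\le c_0m$ and $\alpha\ge\alpha_0$, then for all $t\ge1$,*
$$\mathbb E(\Delta_1^{(t)})^2\le C\Big(\frac1t+\frac{V+\eta^2}{s^2}+\frac{\pi_{\max}}s\Big),\qquad \mathbb E(\Delta_2^{(t)})^2\le C\Big(\frac1t+\frac{V+\eta^2}{m^2}+\frac{\pi_{\max}}m\Big).$$
*The constant $C$ also depends on $\Lambda$ and $\alpha$.*

In each bound, $1/t$ is the optimization error. The term in $V$ arises because all batches see the same sample path. The term in $\pi_{\max}$ arises because they reuse the same noise variables.

For the lower bound, let the kernel be known, suppose $D\le m/4$, and evaluate $H$ at $\theta^*$. Define
$$\kappa=\frac{H_{12}}{H_{22}},\qquad J=H_{11}-\kappa H_{12}\ge0,\qquad G=\partial_1L-\kappa\,\partial_2L,\qquad \sigma^2=\operatorname{Var}G(\theta^*).$$
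Thus $J$ is the average information per batch about $\theta_1$ when $\theta_2$ is unknown.

**Theorem 2 (Lower bound).** *Let the kernel be known and $D\le m/4$. For every $\delta>0$ there is $c_\delta>0$ such that, for any $s,\alpha>0$, with probability at least $1-\delta$,*
$$\liminf_{t\to\infty}\|\Delta^{(t)}\|\ge c_\delta\min\Big\{\frac\sigma J,\ \frac{\min\{\sigma,1\}}{\sqrt{1+D}}\Big\},\tag{8}$$
*where $\sigma/0=\infty$. Moreover, for every orthogonal projection $P$ on $\mathcal H$ of rank $q$,*
$$J\le C\sqrt q\,\sigma+C\,\mathbb E_S\sum_{i\in S}\|(I-P)k_{x_i}\|_{\mathcal H}^2,\qquad\text{and}\qquad J\le C\sigma\sqrt{D_{[n]}}.\tag{9}$$

The proof shows that the bound in (8) holds simultaneously for all stationary points of $L$ on $\Theta$. It therefore also applies to an exact minimizer of $L$.

### 5.2 Uniform batches under eigenvalue decay

**Corollary 1.** *Let the kernel be known, with $k(x,x)\le1$ and $\mathcal H$ separable. Let the inputs be i.i.d. and the batches uniform. Suppose the eigenvalues of the kernel integral operator satisfy one of the following:*

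- *$\lambda_j\asymp j^{-1/\beta}$ for some $\beta\in(0,1)$, in which case set $s=m^\beta$;*
- *$\lambda_j\asymp e^{-uj}$ for some $u>0$, in which case set $s=\log m$.*

*Fix $\delta>0$, and let $m\ge m_0$ and $\alpha\ge\alpha_0$. With probability at least $1-\delta$ over the inputs, for all $t\ge1$,*
$$\mathbb E(\Delta_1^{(t)})^2\le C\Big(\frac1t+\frac1s\Big),\qquad \mathbb E(\Delta_2^{(t)})^2\le C\Big(\frac1t+\frac1n+\frac s{m^2}\Big),$$
*and $\liminf_t\mathbb E(\Delta_1^{(t)})^2\ge c/s$. The constants may depend on $\delta$ and the eigenvalue bounds, and $C$ also on $\alpha$.*

For a fixed batch size, additional data do not improve the order of the error in the signal variance. The noise variance behaves differently. Under exponential decay it reaches the parametric rate $1/n$ once $m\gtrsim\sqrt{n\log n}$. We do not claim that the term $s/m^2$ is sharp.

### 5.3 Pool sampling for Matérn kernels

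For pool size $M$, define
$$p=\frac Mn,\qquad N=\Big(\frac mp\Big)^\beta,\qquad s=\max\{1,pN\},\qquad \mathcal E=\frac1{s^2}+\frac1N.\tag{10}$$

**Theorem 3 (Error of pool sampling).** *Consider a Matérn kernel, regular inputs, and $m_0\le m\le M\le n$. Run (3) with pool sampling, $s$ as in (10), and $\alpha\ge\alpha_0$.*

*(a) Suppose that the kernel is known or that $d\le3$. Then for all $t\ge1$, with $C$ depending also on $\alpha$,*
$$\mathbb E(\Delta_1^{(t)})^2\le C\Big(\frac1t+\mathcal E\Big),\qquad \mathbb E(\Delta_2^{(t)})^2\le C\Big(\frac1t+\frac1n+\frac{1+ps}{m^2}\Big).$$

*(b) If the kernel is known, then $\liminf_t\mathbb E(\Delta_1^{(t)})^2\ge c\,\mathcal E$.*

Taking $p=1$ and $p=m/n$ gives the first two rows of the table in Section 1. The two terms of $\mathcal E$ can be interpreted as follows.

- A batch samples its pool at density $m/p$. At that density, about $N$ directions of $f$ are resolved over the whole domain. Smaller pools increase $N$.
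- A single batch sees about $s$ directions. These include the local level of $f$, whose contribution to the gradient does not average out over batches. This causes an error of order $1/s$, and smaller pools decrease $s$.

The main step in the proof is the eigenvalue bound $\lambda_j(T)\le C(p+1/j)$, valid when $pN\ge1$ (Lemma 4). It shows that all the coarse directions together contribute only $O(1)$ to $V$, for every $\nu$ and $d$.

### 5.4 The optimal batching rule

Balancing the two terms of $\mathcal E$ gives the best pool size. No other rule improves on the resulting order, including rules that mix scales or select points by optimal design.

**Theorem 4 (Optimal batching).** *Consider a known Matérn kernel and $m_0\le m\le n$. Let*
$$\mathcal E_\star=m^{-2\beta/(2-\beta)}+n^{-\beta}=m^{-\frac{2d}{4\nu+d}}+n^{-\frac d{2\nu+d}}.$$

*(a) For any inputs in $[0,1]^d$, any batching rule, and any $s,\alpha,\delta>0$, with probability at least $1-\delta$,*
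$$\liminf_{t\to\infty}\|\Delta^{(t)}\|^2\ge c_\delta\,\mathcal E_\star .$$

*(b) For regular inputs, pool sampling with $M=\max\{m,\lceil nm^{-\beta/(2-\beta)}\rceil\}$, run as in Theorem 3, satisfies*
$$\mathbb E\|\Delta^{(t)}\|^2\le C(1/t+\mathcal E_\star)\quad\text{for all }t\ge1.$$
*For $d\le3$, part (b) also holds with an unknown lengthscale.*

**Example.** For the exponential kernel in the plane, $\nu=1/2$ and $d=2$. Uniform batches have limiting error of order $m^{-2/3}$. Nearest-neighbor batches have constant error for $m\le n^{1/3}$. Pools of size about $\max\{m,n/\sqrt m\}$ give the optimal order $m^{-1}+n^{-2/3}$.

**Remark.** The term $n^{-\beta}$ is a minimax lower bound for all estimators. Changing $\theta_1^*$ by $\varepsilon$ changes the law of $y$ by Kullback–Leibler divergence at most $C\varepsilon^2D_{[n]}\le C\varepsilon^2n^\beta$ (Lemma 2), so Le Cam's two-point argument applies. The term in $m$ is a limitation of the objective $L$, and need not apply to other losses computed from small batches.

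## Appendix A. Proofs in Section 4

We use two elementary facts. For self-adjoint $X$ and $Y$, evaluating $Y$ in an eigenbasis of $X$ shows that
$$\pm X\preceq Y\quad\Longrightarrow\quad\|X\|_F\le\|Y\|_F\ \text{ and }\ \|X\|_1\le\operatorname{tr}Y.\tag{11}$$
For a smooth function $F$ on a fixed box in $\mathbb R^q$, the fundamental theorem of calculus in each coordinate gives
$$\sup|F|^2\le C\sum_{\mathbf i\in\{0,1\}^q}\int|\partial^{\mathbf i}F|^2.\tag{12}$$

**Proof of Lemma 1.** Since $D_S\le m$, further differentiation does not increase $e_S$. By (12), it suffices to prove both bounds at a fixed $\vartheta$, for every $\mathbf j$.

By (1), $c(I+K_S)\preceq\Gamma_S\preceq C(I+K_S)$. For $\mathbf i\ne0$, let $B_{\mathbf i}=\Gamma_S^{-1/2}(\partial^{\mathbf i}\Gamma_S)\Gamma_S^{-1/2}$. Then $\|B_{\mathbf i}\|\le C$. If $\mathbf i$ involves $\theta_1$, then $\pm\partial^{\mathbf i}\Gamma_S\preceq CK_S$, and (11) gives
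$$\|B_{\mathbf i}\|_1\le C\operatorname{tr}(\Gamma_S^{-1}K_S)\le CD_S.$$

Let $A_S=\partial^{\mathbf j}(\Gamma_S^{-1})$ and $B=\Gamma_S^{1/2}A_S\Gamma_S^{1/2}$. By the product rule, $B$ is a fixed linear combination of products $B_{\mathbf i_1}\cdots B_{\mathbf i_r}$ with $\mathbf i_1+\dots+\mathbf i_r=\mathbf j$. Likewise, $\partial^{\mathbf j}\log\det\Gamma_S$ is a linear combination of their traces. Hence
$$\|B\|\le C,\qquad\|B\|_1\le Ce_S,\qquad|\partial^{\mathbf j}\log\det\Gamma_S|\le Ce_S.$$
The matrix $W_S=\Gamma_S^{-1/2}|B|\Gamma_S^{-1/2}$ therefore satisfies
$$\pm A_S\preceq W_S\preceq C(I+K_S)^{-1},\qquad\operatorname{tr}\big(W_S(I+K_S)\big)\le Ce_S.\tag{13}$$
The first claim follows from the Gaussian moment bound $\mathbb E(y_S^\top W_Sy_S)^2\le3(\mathbb E\,y_S^\top W_Sy_S)^2\le Ce_S^2$.

For the second claim, (4), the variance formula for Gaussian quadratic forms, and (11) give
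$$\operatorname{Var}(\partial^{\mathbf j}L)=\tfrac12\|\Gamma_*^{1/2}\bar A\Gamma_*^{1/2}\|_F^2\le\tfrac12\|\Gamma_*^{1/2}\bar W\Gamma_*^{1/2}\|_F^2=\tfrac12\|\bar W^{1/2}\Gamma_*\bar W^{1/2}\|_F^2 .$$
Since $\Gamma_*=\theta_1^*\Phi\Phi^*+\theta_2^*I$, this is at most $C(\|\Phi^*\bar W\Phi\|_F^2+\|\bar W\|_F^2)$. By (4) and (13), $0\preceq\Phi^*\bar W\Phi\preceq CT$, so the first term is at most $CV$. Also
$$\bar W\preceq C\,\mathbb E_S[R_S^\top R_S]\preceq C\pi_{\max}I,\qquad\operatorname{tr}\bar W\le C\,\mathbb E_Se_S.$$
Thus $\|\bar W\|_F^2\le C\pi_{\max}\mathbb E_Se_S$. ∎

**Proof of Proposition 1.** For $l=1,2$, let $A_S^{(l)}=\Gamma_S^{-1}(\partial_l\Gamma_S)\Gamma_S^{-1}$, and let $\Delta=\theta-\theta^*$. Then
$$\mathbb E\,\partial_l\ell_S=\tfrac12\operatorname{tr}\Big(A_S^{(l)}\big[\Delta_1K_{S,\rho}+\Delta_2I+\theta_1^*(K_{S,\rho}-K_S)\big]\Big).$$
Let $\mu_1,\dots,\mu_m$ be the eigenvalues of $K_{S,\rho}$. The first two terms average to $(H\Delta)_l$, where
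$$H=\frac12\,\mathbb E_S\sum_{j=1}^m\frac1{(\theta_1\mu_j+\theta_2)^2}\begin{pmatrix}\mu_j^2&\mu_j\\ \mu_j&1\end{pmatrix}.$$
By (1) and the min–max principle, the $\mu_j$ are within constant factors of the eigenvalues of $K_S$. This gives (5), using $(1+\mu)^{-2}\ge1-2\mu/(1+\mu)$ for $H_{22}$.

Since $0\preceq A_S^{(l)}\preceq C(I+K_S)^{-1}$, the average of the third term is at most $C\eta$ in absolute value. Finally, $\zeta_l$ is this average plus $\partial_lL-\mathbb E\,\partial_lL$, so Lemma 1 gives (6). ∎

## Appendix B. Proofs in Sections 5.1 and 5.2

### B.1 Proof of Theorem 1

By (7), $D\le\Lambda s$. If $c_0\le1/(4\Lambda)$, then (5) gives constants $c_1,C_1$ with
$$H_{11}\ge c_1s,\qquad H_{22}\ge c_1m,\qquad 0\le H_{12}\le C_1s.$$
Put $\varepsilon=\min\{1,c_1/(2C_1)\}$ and require also $c_0\le\varepsilon^2$. Fix any $w$ with
$$1/\varepsilon\le\sqrt w\le\varepsilon m/s .$$
Let $U=\Delta_1^2+w\Delta_2^2$ and $Z=\sup\zeta_1^2/s^2+w\sup\zeta_2^2/m^2$. Since $|\Delta_1\Delta_2|\le U/(2\sqrt w)$, Proposition 1 gives, at every $\vartheta$,
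$$\frac{\Delta_1\partial_1L}s+\frac{w\Delta_2\partial_2L}m\ge c_1U-\frac{C_1}2\Big(\frac1{\sqrt w}+\frac{\sqrt w\,s}m\Big)U-\sqrt{UZ}\ge\frac{c_1}4U-\frac Z{c_1}.$$
By Lemma 1 and (7),
$$\mathbb E\,\mathbb E_S\sup_\vartheta\Big[\frac{(\partial_1\ell_S)^2}{s^2}+\frac{w(\partial_2\ell_S)^2}{m^2}\Big]\le Cw.$$

Clipping does not increase either coordinate of the error. Let $u_t$ be the expectation of $U$ at step $t$. Expanding the squares in (3) and conditioning on $y,S_1,\dots,S_{t-1}$ gives
$$u_{t+1}\le\Big(1-\frac{\alpha c_1}{2t}\Big)u_t+\frac{2\alpha\,\mathbb EZ}{c_1t}+\frac{C\alpha^2w}{t^2}.$$
Take $\alpha_0=4/c_1$, so that $\lambda=\alpha c_1/2\ge2$. Then $v_t=u_t-4\mathbb EZ/c_1^2$ satisfies
$$v_{t+1}\le(1-\lambda/t)v_t+C\alpha^2w/t^2.$$
Since $\Theta$ is bounded, $v_t\le C'w/t$ for $t\le\lambda+1$ and a large enough $C'$. If also $C'\ge C\alpha^2$, induction extends this to all $t$, because $(t-1)/t^2\le1/(t+1)$. Thus
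$$u_t\le4\mathbb EZ/c_1^2+C'w/t.$$
Only $C'$ depends on $\alpha$.

Taking $\sqrt w=1/\varepsilon$ and using (6) gives the bound on $\Delta_1$. Taking $\sqrt w=\varepsilon m/s$ and dividing by $w$ gives the bound on $\Delta_2$. ∎

### B.2 Proof of Theorem 2

**Step 1: limit points are stationary.** We use the Moreau envelope argument of [13]. Fix $y$. After rescaling the two coordinates, (3) is ordinary projected SGD with bounded stochastic gradients. Constants in this step may depend on the whole instance.

Let $\lambda>0$ be a Lipschitz constant of $\nabla L$, and define
$$\Psi(\theta)=\min_{u\in\Theta}\{L(u)+\lambda\|u-\theta\|^2\}.$$
The minimizer $u(\theta)$ is unique and Lipschitz in $\theta$. It equals $\theta$ exactly when $\theta$ is a stationary point of $L$ on $\Theta$. Since $\Psi\le L$,
$$\langle u(\theta)-\theta,\nabla L(\theta)\rangle\le L(u(\theta))-L(\theta)+\tfrac\lambda2\|u(\theta)-\theta\|^2\le-\tfrac\lambda2\|u(\theta)-\theta\|^2.$$
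Put $z_t=\|u(\theta^{(t)})-\theta^{(t)}\|$. Using $u(\theta^{(t)})$ as a candidate in the minimum defining $\Psi(\theta^{(t+1)})$ gives
$$\mathbb E[\Psi(\theta^{(t+1)})\mid y,\theta^{(t)}]\le\Psi(\theta^{(t)})-\alpha\lambda^2z_t^2/t+C/t^2.$$
Hence $\sum_tz_t^2/t<\infty$ almost surely.

Also $|z_{t+1}-z_t|\le C/t$. So if $z_t\ge2\varepsilon$, then $z_{t'}\ge\varepsilon$ for $t\le t'\le(1+\varepsilon/C)t$. These indices contribute a fixed positive amount to the series, which is impossible for large $t$. Thus $z_t\to0$, and every limit point is stationary.

**Step 2: stationary points are far from $\theta^*$.** By (5), $0\le\kappa\le CD/m$. Since $\mathbb E\nabla L(\theta)=H(\theta)(\theta-\theta^*)$, we have $\mathbb EG(\theta^*)=0$ and $\mathbb E\nabla G(\theta^*)=(J,0)$. Lemma 1, with $V\le D$ and $\pi_{\max}\le1$, gives
$$\mathbb E\|\nabla G(\theta^*)-(J,0)\|^2\le C(D+\kappa^2m)\le CD,\qquad\mathbb E\sup_\theta\|\nabla^2G\|\le C(D+\kappa m)\le CD.$$

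The Carbery–Wright inequality [12] states that a nonzero polynomial $Q$ of degree at most two in a Gaussian vector satisfies $\mathbb P(|Q|\le\varepsilon(\mathbb EQ^2)^{1/2})\le C\sqrt\varepsilon$. We may assume $\sigma>0$ and apply it to $G(\theta^*)$. We apply Markov's inequality to the two bounds above. Taylor's formula then shows that, with probability at least $1-\delta$, every zero $\theta^*+\Delta$ of $G$ in $\Theta$ satisfies
$$c_\delta\sigma\le|G(\theta^*)|\le J\|\Delta\|+C_\delta\sqrt D\,\|\Delta\|+C_\delta D\|\Delta\|^2.$$
Hence $\|\Delta\|\ge c'_\delta\min\{\sigma/J,\ \sigma/\sqrt D,\ \sqrt{\sigma/D}\}$. Interior stationary points are zeros of $G$, and boundary points have $\|\Delta\|\ge c$. Together with Step 1, this proves (8).

**Step 3: proof of (9).** At $\theta^*$, let $A_S=(K_S-\kappa I)\Gamma_S^{-2}$. Up to an additive constant, $G(\theta^*)=-\frac12y^\top\bar Ay$. By (4),
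$$F:=\Phi^*\bar A\Phi=\mathbb E_S\,\varphi(\Sigma_S),\qquad\varphi(\mu)=\frac{\mu(\mu-\kappa)}{(\theta_1^*\mu+\theta_2^*)^2}.$$
The formula for $H$ and the inequality $\Gamma_*\succeq\theta_1^*K$ give
$$\operatorname{tr}F=2J,\qquad2\sigma^2=\operatorname{tr}(\bar A\Gamma_*\bar A\Gamma_*)\ge(\theta_1^*)^2\|F\|_F^2.\tag{14}$$
Since $\varphi(\mu)\le C\mu$,
$$2J=\operatorname{tr}(PF)+\operatorname{tr}((I-P)F)\le\sqrt q\,\|F\|_F+C\,\mathbb E_S\operatorname{tr}((I-P)\Sigma_S).$$
This is the first inequality in (9). The second follows from
$$2J=\operatorname{tr}(\bar AK)\le\|\Gamma_*^{1/2}\bar A\Gamma_*^{1/2}\|_F\,\|\Gamma_*^{-1/2}K\Gamma_*^{-1/2}\|_F\le C\sigma\sqrt{D_{[n]}}.\qquad∎$$

For later use, (5) and (7) give $cs-Cs^2/m\le J\le Cs$ when $D\le m/4$. Therefore
$$J\asymp s\quad\text{whenever (7) holds and } s/m \text{ is small enough.}\tag{15}$$

### B.3 Proof of Corollary 1

Let $\mathbb E_x$ average over the inputs, and put $\Sigma=\mathbb E_x[k_{x_1}\otimes k_{x_1}]$. The function $\mathsf d(v)=\sum_jv\lambda_j/(1+v\lambda_j)$ is of order $v^\beta$ or $\log v$, respectively, for $v\ge2$. Hence $\mathsf d(m)\asymp s$, and we can fix $r_0\in(0,1)$ with $\mathsf d(r_0m)\ge8r_0\mathsf d(m)$ for all large $m$.

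For $0<r\le1$ and $i\in S$, let
$$D_S(r)=\operatorname{tr}\big(r\Sigma_S(I+r\Sigma_S)^{-1}\big),\qquad u_i=r\langle k_{x_i},(I+r\Sigma_{S\setminus i})^{-1}k_{x_i}\rangle\le1.$$
The Sherman–Morrison formula gives
$$D_S(r)=\sum_{i\in S}\frac{u_i}{1+u_i},\qquad0\le D_S(r)-D_{S\setminus i}(r)\le\frac{u_i}{1+u_i}.$$
Operator convexity of the inverse yields both $\mathbb E_xD_S(r)\le\mathsf d(rm)$ and $\mathbb E_xu_i\ge\mathsf d(rm)/m$. The latter implies $\mathbb E_xD_S(r)\ge\mathsf d(rm)/2$. By the Efron–Stein inequality,
$$\operatorname{Var}_xD_S(r)\le\mathbb E_x\sum_{i\in S}\big(D_S(r)-D_{S\setminus i}(r)\big)^2\le\mathbb E_xD_S(r)\le\mathsf d(m).$$
Averaging over $S$ does not increase this variance.

Comparing eigenvalue by eigenvalue shows that $D_S'\ge D_S(r_0)-r_0D_S(1)$. The batch average of the right side has mean at least $3r_0\mathsf d(m)$ and variance at most $4\mathsf d(m)$. Also $\mathbb E_x\mathbb E_SD_S^2\le Cs^2$. By the Chebyshev and Markov inequalities, (7) holds with probability at least $1-\delta/2$ for suitable $\Lambda$ and $m_0$. Theorem 1 now gives the upper bounds, since $\pi_{\max}=m/n$, $\eta=0$ and $V\le D\le\Lambda s$.

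For the lower bound, let $P$ project onto the top $q=\lceil Qs\rceil$ eigenvectors of $\Sigma$. The sum in (9) has mean $m\sum_{j>q}\lambda_j\le\varepsilon_Qs$ over the inputs, where $\varepsilon_Q\to0$ as $Q\to\infty$, uniformly in $m\ge2$. Choose $Q$ large. By (15) and Markov's inequality, outside a further event of probability $\delta/2$, the second term in the first inequality of (9) is at most $J/2$.

Then $\sigma/J\ge c/\sqrt s$ and $\sigma\ge c$. Theorem 2 and Fatou's lemma give $\liminf_t\mathbb E\|\Delta^{(t)}\|^2\ge c/s$. The second coordinate contributes at most $C/m$ in the limit, which is less than half of this for $m\ge m_0$. ∎

## Appendix C. Proofs in Sections 5.3 and 5.4

Throughout this appendix, $k$ is a Matérn kernel and $m\ge m_0$. Fix a smooth, compactly supported function $\psi$ equal to one on $[0,1]^d$. Multiplication by $\psi$ is bounded on $\mathcal H$. Fix also a smooth function $\chi$ that equals one on $B(0,1)$ and is supported in $B(0,2)$. We write $\lambda_j(\cdot)$ for the $j$-th largest eigenvalue.

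### C.1 Spectral estimates

**Lemma 2.** *If a set $\mathcal X\subset\mathbb R^d$ is covered by $q$ balls of radius $a$, there is an orthogonal projection $P$ of rank at most $Cq$ with*
$$\|(I-P)k_x\|_{\mathcal H}^2\le Ca^{2\nu}\quad\text{for all }x\in\mathcal X.$$
*If the inputs of $S$ lie in $\mathcal X$, then $D_S\le C(q+|S|a^{2\nu})$. In particular, $D_S\le C|S|^\beta$ for every $S\subset[n]$.*

*Proof.* The Fourier transform of $k_x$ is $e^{-i\omega\cdot x}w(\omega)$, where $w(\omega)=((\rho^*)^2+|\omega|^2)^{-\gamma}$. Also $\|g\|_{\mathcal H}^2=(2\pi)^{-d}\int|\hat g|^2/w$. Fix an integer $l>\nu$. Let $P$ project onto the span of the real functions with Fourier transforms
$$(-i\omega)^{\mathbf j}e^{-i\omega\cdot z}w(\omega)\mathbf 1\{|\omega|\le1/a\},$$
where $|\mathbf j|<l$ and $z$ ranges over the centers of the balls. For $|x-z|\le a$, Taylor expansion of $e^{-i\omega\cdot(x-z)}$ gives
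$$\|(I-P)k_x\|_{\mathcal H}^2\le C\int\min\{1,(a|\omega|)^{2l}\}\,|\omega|^{-2\nu-d}\,d\omega\le Ca^{2\nu}.$$
Since $T_S\preceq I$ and $T_S\preceq\Sigma_S$, we have $D_S\le\operatorname{rank}P+\operatorname{tr}((I-P)\Sigma_S)$. For the last claim, cover $[0,1]^d$ with $a=|S|^{-\beta/d}$. ∎

In the next two lemmas, the inputs are regular and batches are drawn by pool sampling. Put $h=p^{1/d}$ and $a=N^{-1/d}$. From (10),
$$(h/a)^d=pN=ma^{2\nu},\qquad n^{-\beta/d}\le a\le m^{-\beta/d},\qquad s\le m^\beta.\tag{16}$$
In particular, $a/r_n$ and $a^{-2\nu}$ exceed any given constant when $m_0$ is large.

**Lemma 3.** *Every pool lies within distance $C_0\max\{h,a\}$ of its anchor, for a constant $C_0$. Moreover,*
$$\pi_{\max}\le Cm/n,\qquad D_S\le Cs\ \text{ for every batch},\qquad\mathbb E_SD_S'\ge cs.$$

*Proof.* Let $r=b^{1/d}\max\{h,a\}$. If $r\le1$, then by (2) the ball of radius $r$ around the anchor contains at least $M$ inputs. If $r>1$, the whole cube lies within distance $\sqrt d\,r$ of the anchor. This proves the first claim. Each pool is thus covered by $Cs$ balls of radius $a$, so Lemma 2 and (16) give $D_S\le Cs$.

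By Stone's cone argument [14, Chapter 6], each of a set of distinct points is among the $M$ nearest neighbors of at most $CM$ of them. Hence $\pi_{\max}\le(CM/n)(m/M)=Cm/n$.

It remains to bound $\mathbb E_SD_S'$. Since $\langle\psi,\Sigma_S\psi\rangle=m$, we have $\lambda_1(\Sigma_S)\ge1$ for $m\ge m_0$, and so $D_S'\ge1/4$. We may therefore assume that $s=(h/a)^d$ exceeds a large constant.

Fix the anchor $x$. By (2), the ball $B(x,b^{-1/d}h)$ contains at most $M$ inputs, so all of them belong to the pool. Its intersection with $[0,1]^d$ contains a cube of side $ch$. It thus contains $q\ge cs$ disjoint balls $B(z_j,2a)$.

Let $n_j$ be the number of batch points in $B(z_j,a)$. This variable is hypergeometric, and by (2) and (16) its mean is at least
$$\frac mM\cdot\frac{na^d}b=\frac{a^{-2\nu}}b\ge8.$$
Its variance is at most its mean. By Chebyshev's inequality, the set $\mathcal J=\{j:n_j\ge a^{-2\nu}/(2b)\}$ has expected size at least $q/2$.

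Consider $g=\sum_{j\in\mathcal J}v_j\chi((\cdot-z_j)/a)$. The supports are disjoint, so $\|g\|_{H^l}^2\le C_la^{d-2l}|v|^2$ for each integer $l\ge0$. Hölder's inequality in the Fourier domain, between $l=0$ and an integer $l\ge\gamma$, gives $\|g\|_{\mathcal H}^2\le Ca^{-2\nu}|v|^2$. Hence
$$\langle g,\Sigma_Sg\rangle\ge\sum_{j\in\mathcal J}n_jv_j^2\ge c\|g\|_{\mathcal H}^2.$$
By the min–max principle, $\Sigma_S$ has at least $|\mathcal J|$ eigenvalues of size at least $c$. So $\mathbb E_SD_S'\ge cs$. ∎

**Lemma 4.** *If $pN\ge1$, then $\lambda_j(T)\le C(p+1/j)$ for all $j$. In all cases, $V\le C(1+ps)$.*

*Proof.* If $pN<1$, then $V\le D\le C$ by Lemma 3. Suppose $pN\ge1$, so that $h\ge a$. Fix $r\ge C_0h$ and $g\in\mathcal H$. Put $u=\psi g$ and $\chi_z=\chi((\cdot-z)/(2r))$.

Let $S$ have anchor $x$. For $z\in B(x,r)$, the functions $\chi_zu$ and $g$ agree on the batch. The form $\langle g,T_Sg\rangle$ depends only on these values, and $T_S\preceq I$. Therefore
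$$\langle g,T_Sg\rangle\le\|\chi_zu\|_{\mathcal H}^2.$$
Average over $z\in B(x,r)$, and then over the anchor and the batch. By (2),
$$\langle g,Tg\rangle\le Cr^{-d}\int P_n(B(z,r))\,\|\chi_zu\|_{\mathcal H}^2\,dz\le C\int\|\chi_zu\|_{\mathcal H}^2\,dz.$$
Plancherel's identity in the variable $z$ bounds the last integral by
$$C\iint(1+|\omega+\xi|^2)^\gamma\,|\hat u(\omega)|^2\,|\hat\chi_0(\xi)|^2\,d\omega\,d\xi.$$
Now use $(1+|\omega+\xi|^2)^\gamma\le C(1+|\omega|^2)^\gamma+C|\xi|^{2\gamma}$. By scaling, $\int|\hat\chi_0|^2=Cr^d$ and $\int|\xi|^{2\gamma}|\hat\chi_0|^2=Cr^{-2\nu}$. We obtain
$$\langle g,Tg\rangle\le C\big(r^d\|g\|_{\mathcal H}^2+r^{-2\nu}\|\psi g\|_{L^2}^2\big).$$
Equivalently, $T\preceq C(r^dI+r^{-2\nu}\Omega)$, where $\Omega=\int\psi(x)^2\,k_x\otimes k_x\,dx$.

Applying Lemma 2 to the support of $\psi$ gives $\sum_{i\ge j}\lambda_i(\Omega)\le Cj^{-2\nu/d}$. By monotonicity, $\lambda_j(\Omega)\le Cj^{-1-2\nu/d}$. Hence
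$$\lambda_j(T)\le C\big(r^d+r^{-2\nu}j^{-1-2\nu/d}\big).$$
The choice $r=\max\{C_0h,j^{-1/d}\}$ proves the eigenvalue bound. Finally,
$$V\le C\sum_{j\le1/p}j^{-2}+Cp\sum_{j>1/p}\lambda_j(T)\le C(1+pD)\le C(1+ps).\qquad∎$$

The next two lemmas hold for arbitrary inputs in $[0,1]^d$ and arbitrary batching rules.

**Lemma 5.** *If $d\le3$, then $\eta^2\le CV$.*

*Proof.* Write $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$, and let $E$ be the Fourier multiplier $\langle\omega\rangle^{-2}$ on $\mathcal H$. The ratio of the spectral densities of $k_\rho$ and $k$ differs from one by at most $C\langle\omega\rangle^{-2}$. Hence $\pm(K_{S,\rho}-K_S)\preceq C\Phi_SE\Phi_S^*$, and (11) gives $\eta\le C\operatorname{tr}(TE)$.

Let $\mathcal M$ be multiplication by $\psi$. Since $\Phi_S\mathcal M=\Phi_S$, we have $T\mathcal M=T$, and so
$$\operatorname{tr}(TE)=\operatorname{tr}(T\mathcal ME)\le\sqrt V\,\|\mathcal ME\|_F.$$
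Writing $\mathcal ME$ as an integral operator in the Fourier domain and using $\langle\omega\rangle\le\sqrt2\langle\xi\rangle\langle\omega-\xi\rangle$,
$$\|\mathcal ME\|_F^2\le C\iint\frac{\langle\omega\rangle^{2\gamma}|\hat\psi(\omega-\xi)|^2}{\langle\xi\rangle^{2\gamma+4}}\,d\omega\,d\xi\le C\int\langle\xi\rangle^{-4}\,d\xi.$$
The last integral is finite for $d\le3$. ∎

**Lemma 6.** *If the kernel is known, then $D\le m/4$, $\sigma\ge c$, and*
$$\frac\sigma J\ge c\max\Big\{\frac1J,\ \Big(\frac Jm\Big)^{d/(4\nu)},\ n^{-\beta/2}\Big\}.$$

*Proof.* By Lemma 2, $D\le Cm^\beta\le m/4$. Hence $\kappa\le Cm^{\beta-1}$ and $J\le Cm^\beta$.

Consider the spectral measure of $\Sigma_S$ at the vector $\psi$. Its total mass is $b_0=\|\psi\|_{\mathcal H}^2$, and its first moment is $m$. It is supported in $[0,k_0m]$, where $k_0=k(x,x)$. It therefore gives mass at least $1/(2k_0)$ to $[m/(2b_0),\infty)$.

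On this interval, the function $\varphi$ of Appendix B.2 satisfies $\varphi\ge c$ for $m\ge m_0$. Everywhere on $[0,\infty)$ it satisfies $\varphi\ge-C\kappa$. Thus, for $m_0$ large,
$$\langle\psi,F\psi\rangle\ge\frac c{2k_0}-Cb_0\kappa\ge\frac c{4k_0}.$$
By (14), $\sigma\ge c$. This also gives the first term in the maximum.

For the second term, assume $J>0$. Cover the cube by $Cr^{-d}$ balls of radius $r\le1$. Lemma 2 and (9) give
$$J\le Cr^{-d/2}\sigma+C_2mr^{2\nu}.$$
Choose $r=(J/(2C_2m))^{1/(2\nu)}$, which is at most one for $m\ge m_0$. Then $\sigma/J\ge cr^{d/2}$, as required.

The third term follows from (9) and $D_{[n]}\le Cn^\beta$. ∎

### C.2 Proofs of Theorems 3 and 4

**Proof of Theorem 3.** Lemma 3 verifies (7), and (16) gives $s\le c_0m$ for $m\ge m_0$. Under the assumptions of (a), Lemmas 4 and 5 give $V+\eta^2\le C(1+ps)$. Also $\pi_{\max}\le Cm/n\le Cp$ and $p/s\le1/N$. Substituting into Theorem 1 proves (a).

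For (b), we have $J\asymp s$ by (15), and $(s/m)^{d/(2\nu)}\ge a^d=1/N$ by (16). Lemma 6 then gives $(\sigma/J)^2\ge c\mathcal E$. Since $1\le s\le N$, we also have $1/(1+D)\ge c/s\ge c\mathcal E/2$. Theorem 2 and Fatou's lemma yield
$$\liminf_t\mathbb E\|\Delta^{(t)}\|^2\ge c\mathcal E.$$
By (a), together with $\mathcal E\ge n^{-\beta}$ and $s\le m^\beta$,
$$\limsup_t\mathbb E(\Delta_2^{(t)})^2\le C\Big(\frac1n+\frac{1+ps}{m^2}\Big)\le C\big(n^{\beta-1}+m^{2\beta-2}\big)\mathcal E.\tag{17}$$
As noted in Appendix B.1, this constant does not depend on $\alpha$. For $m_0$ large, subtracting (17) leaves $\liminf_t\mathbb E(\Delta_1^{(t)})^2\ge c\mathcal E/2$. ∎

**Proof of Theorem 4.** For every $J>0$,
$$\max\big\{1/J,\ (J/m)^{d/(4\nu)}\big\}\ge m^{-d/(4\nu+d)},$$
because the first term decreases in $J$, the second increases, and they agree at $J=m^{d/(4\nu+d)}$. Lemma 6 therefore gives $(\sigma/J)^2\ge c\mathcal E_\star$ and $\sigma\ge c$. Lemma 2 gives $1/(1+D)\ge cm^{-\beta}\ge c\mathcal E_\star/2$. Part (a) now follows from Theorem 2.

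For (b), suppose first that $m\le n^{1-\beta/2}$. Then $p\asymp m^{-\beta/(2-\beta)}$, so $N\asymp s^2\asymp m^{2\beta/(2-\beta)}$. Otherwise $M=m$, so $N=n^\beta$ and $s=mn^{\beta-1}\ge n^{\beta/2}$. In both cases $\mathcal E\le C\mathcal E_\star$. Theorem 3(a) and the second inequality in (17) complete the proof. ∎
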